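# The computational complexity of quantum tensor network optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of minimizing the energy of a nearest-neighbour chain of $N$ sites over quantum circuits with the structure of a matrix product state (qMPS), a tree tensor network (qTTN) or the multiscale entanglement renormalization ansatz (qMERA). The bond dimension is constant and the precision is inverse-polynomial. For qMPS and qTTN the global minimum can be found in polynomial time. For qMERA, above an absolute constant bond dimension, we prove that the problem is complete for nondeterministic polynomial time with $O(\log^2N)$ memory. It can be solved in time $N^{O(\log N)}$, and under the exponential time hypothesis it requires time $N^{\Omega(\log N)}$, although the ansatz has no barren plateaus. The lower bound applies to every method that is guaranteed to match the energy of the best qMERA, whatever ansatz it uses.

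## 1 Introduction

Variational quantum algorithms look for low-energy states by adjusting the gates of a parameterized circuit [1]. They scale to large systems only if this search does. A well-known obstacle is the barren plateau phenomenon, in which gradients are exponentially small at most parameter values [2].

Cervero Martín, Plekhanov and Lubasch [3] studied this obstacle for quantum tensor networks. They showed that the gradient variance due to a local observable decays exponentially with its distance from the canonical centre. This distance is logarithmic in qTTN and qMERA, and they recommend these two circuits, also with larger gates, over qMPS. Polynomially large gradients were later established for general bond dimensions [4], see also [5].

Large gradients do not guarantee that the minimum can be found. Shallow circuits can have many poor local minima [6], and training a general circuit is NP-hard [7]. For matrix product states the complexity is understood. Energy minimization takes polynomial time at constant bond dimension [8, 9] and is NP-hard at polynomial bond dimension [10]. Recent work examines the landscapes of matrix product states [11] and of tree tensor network learning [12]. The MERA [13] is optimized with heuristics [14]. To our knowledge, it has been open whether a one-dimensional MERA of constant bond dimension can be optimized in polynomial time.

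In this article we determine the complexity of that problem. Table 1 summarizes the results.

| Ansatz | Gradient variance due to one distant term | Time to minimize the energy |
|---|---|---|
| qMPS | exponentially small [3] | polynomial [8, 9] |
| qTTN | polynomially small [3, 4] | polynomial (Theorem 1) |
| qMERA | polynomially small [3, 4] | $N^{\Theta(\log N)}$ (Theorems 2 and 3) |

*Table 1: Constant bond dimension and inverse-polynomial precision. The qMERA lower bound assumes the exponential time hypothesis and a large enough bond dimension.*

Our construction draws on history states [15], local clocks [16, 17], registers that move along a line [18] and self-simulating systems [19, 20]. Bulk Hamiltonians are mapped to a boundary by other means in [21], and running times $N^{\Theta(\log N)}$ occur for graph problems in the hyperbolic plane [22]. Our main new tool is a simulation that lowers the site dimension of a chain, loses only a constant factor in energy, and acts on states as a MERA layer. It can be iterated a logarithmic number of times.

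Section 2 fixes the setting, Sec. 3 states the results and Sec. 4 discusses them. The proofs are in the appendices.

## 2 Background

### 2.1 Quantum tensor networks

A *chain* is a Hamiltonian
$$H=\sum_{j=1}^{N-1}h_j,\qquad 0\le h_j\le 1,$$
where $h_j$ acts on sites $j$ and $j+1$. We write $\lambda(H)$ for its lowest eigenvalue. Chains given as input have rational matrix entries.

The networks act on $N=2^n$ sites of dimension $\chi$, the bond dimension. Each gate is an arbitrary two-site unitary. For $\chi=2^q$, a site consists of $q$ qubits and a gate can be compiled into a constant number of rotations and CNOT gates.

- The **qMPS** applies gates to the sites $(1,2),(2,3),\dots,(N-1,N)$ of $|0\cdots0\rangle$, in this order.
- The **qTTN** starts from one site in $|0\rangle$ and has $n$ layers. Each layer places a fresh site in $|0\rangle$ next to every existing site and applies a gate to the pair. This implements an arbitrary isometry $\mathbb C^\chi\to\mathbb C^\chi\otimes\mathbb C^\chi$.
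- The **qMERA** adds to each layer a *disentangler* gate on every pair of neighbouring sites with different parents, with periodic boundary conditions.

A qMERA has *depth* $T$ if it consists of the last $T$ layers only, applied to $|0\cdots0\rangle$ on $N/2^T$ sites. This is a special case of the full qMERA, which has depth $n$.

Let $E_{\rm qMERA}(H)$ be the minimum energy over the full qMERA. The *qMERA decision problem* takes $H$, a threshold $\alpha$ and a precision $\epsilon$, with $1/\epsilon$ in unary. It asks whether $E_{\rm qMERA}(H)\le\alpha$ or $E_{\rm qMERA}(H)\ge\alpha+\epsilon$, given that one of these holds.

### 2.2 Computational complexity

The class $\mathsf{NSC}^2$ consists of the languages accepted by a nondeterministic Turing machine in polynomial time with $O(\log^2|x|)$ work space, where $x$ is the read-only input. It is contained in NP, and its languages can be decided in time $|x|^{O(\log|x|)}$. See [23] for its relation to satisfiability problems of bounded width.

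The exponential time hypothesis (ETH) states that, for some $s>0$, 3SAT with $v$ variables cannot be solved in time $O(2^{sv})$ [24]. The quantum ETH is the same statement for bounded-error quantum algorithms.

## 3 Results

Throughout, $\chi$ is fixed and implied constants may depend on it.

### 3.1 Quantum matrix product states and tree tensor networks

**Theorem 1.** *Given a chain $H$ and $\epsilon\in(0,1)$, a qMPS or qTTN whose energy is within $\epsilon$ of the minimum over that ansatz can be found in time $(N/\epsilon)^{O(1)}$.*

*Proof.* See App. A. ∎

The qMPS case is due to [8, 9], and the qTTN case extends their dynamic programming. We include it for comparison.

### 3.2 Quantum multiscale entanglement renormalization ansatz

**Theorem 2.** *Given a chain $H$, a depth $T\ge1$ and $\epsilon\in(0,1)$, a depth-$T$ qMERA whose energy is within $\epsilon$ of the minimum at that depth can be found in time $(N/\epsilon)^{O(T)}$. The qMERA decision problem can be solved within the resources of $\mathsf{NSC}^2$.*

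*Proof.* See App. A. ∎

Both algorithms also apply to gates with a restricted parameterization, such as those of [3], by using a grid of rotation angles. Our main result is the converse of Theorem 2.

**Theorem 3.** *There are absolute constants $\chi_0$ and $\gamma$ with the following property. Fix $\chi\ge\chi_0$, $\Gamma>\gamma$ and a language $L\in\mathsf{NSC}^2$. In polynomial time one can map an input $x$ to a chain $H$ on $N$ sites of dimension $\chi$ such that*

1. *if $x\in L$, then $E_{\rm qMERA}(H)\le N^{-\Gamma}$;*
2. *if $x\notin L$, then $\lambda(H)\ge N^{-\gamma}$.*

*In particular, the qMERA decision problem is $\mathsf{NSC}^2$-complete for every $\chi\ge\chi_0$.*

*Proof.* See Apps. B and C. ∎

The energy in the first case is nonzero only because we round matrix entries. The second case concerns the true ground energy, so it excludes all states and not only qMERA states.

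**Corollary 1.** *Assume ETH, fix $\chi\ge\chi_0$ and put $\Gamma=\gamma+1$. There is $\kappa>0$ such that:*

1. *no algorithm distinguishes the two cases of Theorem 3 in time $O(N^{\kappa\log N})$;*
2. *for every sufficiently large fixed $T$, no algorithm distinguishes them in time $O(N^{\kappa T})$, even if a qMERA of depth $T$ attains the bound in the first case.*

*Under the quantum ETH the same holds for quantum algorithms.*

*Proof.* See App. C. ∎

Theorem 2 is therefore optimal up to the constant in the exponent. It also implies that the problem is not NP-hard unless NP has quasi-polynomial algorithms.

The idea of the proof is as follows. A qubit whose angle is known to inverse-polynomial precision stores $\Theta(\log N)$ bits. A ferromagnetic wire of such qubits can accumulate and check an integer sum, and $\Theta(\log N)$ parallel wires provide $\Theta(\log^2N)$ bits of memory. These wires do not fit into sites of constant dimension. We therefore add them one at a time and compress the chain after each addition. Every compression costs a constant number of MERA layers.

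### 3.3 Quantum versus classical computational cost of training

Suppose that an algorithm always prepares a state with energy at most $E_{\rm qMERA}(H)+N^{-\gamma}/4$. Measuring the energy on polynomially many copies then distinguishes the two cases of Theorem 3. Under the quantum ETH, such an algorithm needs time $N^{\Omega(\log N)}$. This holds for every optimizer, initialization and ansatz, including larger bond dimensions and additional layers.

The algorithm of Theorem 2 is classical. Under the same hypothesis, a quantum computer therefore offers at most a polynomial speedup for worst-case qMERA training at fixed $\chi\ge\chi_0$. This complements the comparison of gradient costs in [3].

## 4 Discussion

The qTTN and the qMERA both have logarithmic depth, causal cones of bounded width and polynomially large gradients. Nevertheless the first can be globally optimized in polynomial time and, under ETH, the second cannot. The qMPS has the smallest gradients in Table 1 and can also be optimized in polynomial time. The relevant quantity is the number of tensors that must be remembered when the network is cut. It is constant for a tree and proportional to the depth for a MERA.

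Our lower bound concerns the worst case. The hard chains are not translation invariant, and our value of $\chi_0$ is very large. It remains open whether hardness persists at $\chi=2$, in particular for the specific circuit of [3]. Chains with a unique ground state and a constant gap admit polynomial-time ground state algorithms [25]. It would be interesting to find comparable conditions for critical chains.

## A Algorithms

**Proof of Theorem 1.** Both networks are binary trees of isometries whose leaves are the sites in order. For a node $v$, let $W_v$ be the isometry from its input to its leaves. Define
$$K_v=W_v^\dagger H_vW_v,\qquad L_v(X)=W_v^\dagger X_{\rm first}W_v,\qquad R_v(X)=W_v^\dagger X_{\rm last}W_v .$$
Here $H_v$ sums the terms supported on those leaves, and $X$ acts on the first or last leaf.

Suppose that $v$ has isometry $w$ and children $l,r$, which are joined by the term $h$. Then
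$$K_v=w^\dagger\big[K_l\otimes1+1\otimes K_r+(R_l\otimes L_r)(h)\big]w,$$
$$L_v(X)=w^\dagger\big(L_l(X)\otimes1\big)w,\qquad R_v(X)=w^\dagger\big(1\otimes R_r(X)\big)w.$$
The energy is $\langle0|K_{\rm root}|0\rangle$.

The triple $(K_v,L_v,R_v)$ lies in a ball of radius $O(N)$ in a space of constant dimension. Working upwards from the leaves, keep one subnetwork for each occupied cube of a grid with spacing $\delta$. At each node, try all pairs of kept subnetworks and all $w$ in a $\delta/N$-net. This takes time $(N/\delta)^{O(1)}$.

Compare with an optimal network, measuring $L_v$ and $R_v$ in the completely bounded norm. Their errors grow by $O(\delta)$ per node and are therefore $O(N\delta)$. The error in $K_v$ is at most the sum of the errors in $K_l$ and $K_r$, plus $O(N\delta)$. The error at the root is $O(N^2\delta)$, so $\delta=\Theta(\epsilon/N^2)$ suffices. ∎

**Proof of Theorem 2.** The state of three consecutive sites after a layer depends on at most two disentanglers, three isometries and three consecutive sites before the layer. Thus $\langle h_j\rangle$ depends on at most $5T$ gates and is computed by applying $T$ channels of constant size. The indices $j$ whose causal cone contains a given gate form a cyclic interval.

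Specify each gate to precision $\Theta(\epsilon/(NT))$, using $O(\log(N/\epsilon))$ bits. With a small enough constant, this changes the energy by at most $\epsilon/4$.

Now process $j=1,\dots,N-1$. Guess a gate when it is first needed, check that it is unitary to this precision, and erase it after its last use. Add each $\langle h_j\rangle$ to a running sum. Every stored gate lies in the current causal cone or in that of $h_1$, so at most $10T$ gates are stored.

This is a nondeterministic polynomial-time procedure using $O(T\log(N/\epsilon))$ bits. A shortest-path computation over its memory contents finds the best sequence of guesses in time $(N/\epsilon)^{O(T)}$. ∎

## B Reducing the site dimension

We will use the following *padding*. To enlarge the site space of a chain, extend each $h_j$ by the identity on the orthogonal complement of its original two-site space. The extended chain commutes with the projector onto each original site space. Any site outside that space costs energy at least one. Padding therefore preserves $\min\{1,\lambda(H)\}$ and the energies of the original states.

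**Lemma 1.** *There are absolute constants $d$, $c\in(0,1]$ and a power of two $b\ge4$ with the following property. To every chain $H$ on $M\ge2$ sites of dimension $2d$ one can associate a chain $H'$ on $M$ cells, each with $b$ sites of dimension $d$, and an isometry $V$, such that:*

1. *Each term of $H'$ depends on at most one $h_j$, and if it depends on $h_j$ it is supported in cells $j$ and $j+1$.*
2. *$V=\big(\bigotimes_jW_j\big)\big(\bigotimes_jv_j\big)$. Here $v_j$ is an isometry from site $j$ to cell $j$, and $W_j$ is a unitary on the right half of cell $j$ and the left half of cell $j+1$.*
3. *$\langle V\psi|H'|V\psi\rangle\le\langle\psi|H|\psi\rangle$ for all $\psi$.*
4. *$\lambda(H')\ge c\min\{1,\lambda(H)\}$.*

*Proof.* Put $\nu=1251$ and $d=25^2(\nu+1)$, so that $2d\le\nu^2$. Pad the sites of $H$ to $\mathbb C^\nu\otimes\mathbb C^\nu$.

A site of $H'$ consists of two *counters* with values in $\{0,\dots,24\}$ and a *content* space $\mathbb C^\nu\oplus\mathbb C|\varnothing\rangle$. We call $|\varnothing\rangle$ blank. Let $\iota$ be the embedding that stores site $j$ of $H$ in the contents of sites 2 and 3 of cell $j$ and leaves all other contents blank.

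**Moving a register.** Consider a register on the contents of sites $x+1,\dots,x+s$, where $2\le s\le5$. A *round* has two parts:

- a staircase of arbitrary gates on $(x+1,x+2),\dots,(x+s-1,x+s)$;
- swaps on $(x+s,x+s+1),\dots,(x+1,x+2)$, in this order.

A round applies the staircase and moves the register one site to the right.

In a sequence of rounds, consecutive gates always share a site. Each site takes part in at most $s+1$ rounds and at most four gates per round. It is thus touched by at most 24 gates, regardless of the number of rounds or the value of $\nu$.

Two-site gates generate all unitaries on five sites exactly [26], and swaps make them nearest-neighbour gates. By compactness there is a constant $L_0$ such that every such unitary is a product of $L_0$ staircases. Choose a power of two $b\ge2(L_0+3)$.

**Two families of circuits.** The circuit $A_j$ moves the register on sites $2,3$ of cell $j$ to sites $b-1,b$. It consists of rounds whose staircase gates are identities.

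For $j<M$, the circuit $B_j$ consists of $L_0$ rounds on a five-site register. This register starts on sites $b-1,b$ of cell $j$ and sites $1,2,3$ of cell $j+1$. We call its middle site the *pointer*. Choose the staircases to implement a unitary that acts as follows when the pointer is blank:

- If one of the other four sites is blank, it does nothing.
- If those four sites hold $\varphi\in(\mathbb C^\nu)^{\otimes4}$, it acts by
$$\varphi\otimes|\varnothing\rangle\ \mapsto\ \sqrt{1-h_j}\,\varphi\otimes|\varnothing\rangle+\sqrt{h_j}\,\varphi\otimes|1\rangle ,$$
where $|1\rangle$ is a fixed non-blank state.

This prescription is isometric and therefore extends to a unitary. The $A_j$ have disjoint supports. So do the $B_j$, and $B_j$ lies within the two half-cells in item 2.

**Clocks.** The first counter of a site records how many of the $A$-gates touching it have been applied. The second does the same for the $B$-gates. Call a counter configuration *legal* if:

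- no counter exceeds the total number of corresponding gates at its site;
- on every bond, the counters of the two sites agree on how many $A$-gates, and how many $B$-gates, on that bond have been applied.

In a legal configuration each gate is counted at both of its sites or at neither. Since consecutive gates share a site, the counted gates form an initial segment of each circuit. Legal configurations therefore correspond exactly to tuples $z=(\tau,\sigma)$, where $\tau_j$ is a time in $A_j$ and $\sigma_j$ is a time in $B_j$.

Let $A^\tau$ and $B^\sigma$ be the products of the corresponding initial segments, and put $U_z=B^\sigma A^\tau$.

**The Hamiltonian.** Let $D_x$ project onto the wrong initial content at site $x$. This means blank at sites 2 and 3 of a cell, and non-blank elsewhere. Let $\Pi_j$ project onto non-blank content at the final position of the pointer of $B_j$. We use four kinds of projectors.

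- *Legality.* Each violation of the two conditions above is penalized.
- *Propagation.* For a gate $g$, let $u,u'$ be the values of its circuit's counters on its two sites just before and just after $g$. Include
$$\tfrac12\big(|u\rangle\langle u|+|u'\rangle\langle u'|-|u'\rangle\langle u|\otimes g-|u\rangle\langle u'|\otimes g^\dagger\big).$$
For an $A$-gate, multiply this by the projector onto both $B$-counters of these two sites being zero.
- *Input.* Include $D_x$, conditioned on both counters at $x$ being zero.
- *Output.* Include $\Pi_j$, conditioned on the $B$-counter at its site having its final value.

Assign each one-site projector to an adjacent bond in the same cell. Each bond then carries at most $J$ projectors, for an absolute constant $J$. Let $H'$ be their sum divided by $J$. Only the gates of $B_j$ depend on $h_j$, which proves item 1.

In a legal configuration, $u$ occurs precisely at the time before $g$, and $u'$ precisely at the time after it. This again follows because consecutive gates share a site. Hence $H'$ preserves the legal subspace and its orthogonal complement. On the complement it is at least $1/J$.

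Join two legal configurations by an edge if they differ by one step of some $B_j$, or by one step of some $A_j$ on sites that $B^\sigma$ has not touched. Along an edge with gate $g$ we have $U_{z'}=gU_z$. For a legal vector $\Phi=\sum_z|z\rangle\otimes U_z\phi_z$, it follows that
$$J\langle\Phi|H'|\Phi\rangle=\frac12\sum_{\text{edges }zz'}\|\phi_z-\phi_{z'}\|^2+\sum_x\sum_{z\in Z_x}\|D_x\phi_z\|^2+\sum_j\sum_{z\in Z'_j}\|\Pi_jB_jA^\tau\phi_z\|^2. \tag{1}$$
Here $Z_x$ and $Z'_j$ are the sets on which the input and output conditions hold. For the last sum we used that, on $Z_j'$, the remaining gates of $B_j$ commute with $\Pi_j$.

**Items 2 and 3.** Let $Z$ be the set of legal configurations and define
$$V\psi=|Z|^{-1/2}\sum_z|z\rangle\otimes U_z\iota\psi .$$
The isometry $v_j$ embeds site $j$ and creates the uniform history of $A_j$, with all $B$-counters zero. The unitary $W_j$ extends the isometry that creates the uniform history of $B_j$ from zero $B$-counters. This gives item 2.

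For $V\psi$, the first two sums in (1) vanish. The circuit $A^\tau$ moves the two non-blank contents of each cell without changing their order, and it never touches site 1. Thus the register of $B_j$ either holds sites $j,j+1$ of $\psi$, or has a blank among its four outer sites. Accordingly $\|\Pi_jB_jA^\tau\iota\psi\|^2$ equals $\langle\psi|h_j|\psi\rangle$ or zero. This gives item 3.

**Item 4.** Let $P_j$ project onto the correct initial blank pattern on five sites: sites $2,3$ of cell $j$ and sites $1,2,3$ of cell $j+1$. On the contents define
$$\widehat H=\sum_xD_x+\sum_jP_jh_jP_j ,$$
with $h_j$ acting on sites $2,3$ of the two cells. This operator commutes with every $D_x$. It equals $H$ on their common kernel and is at least one on the complement. Hence $\widehat H\ge\min\{1,\lambda(H)\}$.

Put $Y_j=\Pi_jB_jA_j$. By construction,
$$\langle\phi|P_jh_jP_j|\phi\rangle=\|Y_jP_j\phi\|^2\le2\|Y_j\phi\|^2+2\|(1-P_j)\phi\|^2 .$$
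The projector $1-P_j$ is bounded by a sum of five $D_x$. Therefore, with $C$ denoting absolute constants,
$$\min\{1,\lambda(H)\}\,\|\Phi\|^2\le C\sum_z\Big(\sum_x\|D_x\phi_z\|^2+\sum_j\|Y_j\phi_z\|^2\Big). \tag{2}$$

For each $j$ and $z$ we define two paths in the configuration graph, ignoring indices that are out of range. Both begin by lowering $\sigma_{j-1},\sigma_j,\sigma_{j+1}$ to zero. After that, every step of $A_j$ and $A_{j+1}$ is an edge.

- The first path lowers $\tau_j$ to zero. Its endpoint lies in $Z_x$ for every site $x$ of cell $j$.
- The second raises $\tau_j$ to its final value, lowers $\tau_{j+1}$ to zero, and then raises $\sigma_j$ to its final value. Its endpoint $z'$ lies in $Z_j'$, and the corresponding output term in (1) is $\|Y_j\phi_{z'}\|^2$.

These paths change only five coordinates, each of which has boundedly many values. Consequently:

- their lengths are bounded;
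- each edge lies on boundedly many paths, counted over all $j$ and $z$;
- for each $j$, boundedly many paths have the same endpoint.

For a path from $z$ to $z'$ and any $X$ with $\|X\|\le1$, the Cauchy–Schwarz inequality gives
$$\|X\phi_z\|^2\le2\|X\phi_{z'}\|^2+C\sum_{\text{edges }yy'\text{ of the path}}\|\phi_y-\phi_{y'}\|^2 .$$
Apply this with $X=D_x$ on the first path and $X=Y_j$ on the second, and sum. The right-hand side of (2) is then at most a constant times (1). Together with the bound on illegal configurations, this proves item 4. ∎

**Remark 1 (finite precision).** Rational unitaries are dense, for example by the Cayley transform. The gates of $B_j$ range over a compact set of constant dimension. Exhaustive search therefore finds, in time $\delta^{-O(1)}$, rational unitary gates of $O(\log(1/\delta))$ bits that implement the prescribed action to accuracy $\delta$.

Items 1 and 2 and Eq. (1) remain exact for these gates. The prescribed action is used only to evaluate the pointer on correctly initialized inputs. Items 3 and 4 thus hold with an additive error $O(M\delta)$.

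## C Hardness of qMERA optimization

### C.1 Linear systems

Consider integer equations $\sum_iw_ia_i=t$ in variables $a_1,\dots,a_m\in\{0,1\}$. Assign to each equation an interval of indices containing its variables. The system has *width* at most $k$ if each index lies in at most $k$ intervals. It has *bound* $Q$ if $\sum_i|w_i|+|t|<Q$ for every equation.

The following encoding of a computation is routine.

**Lemma 2.** *Fix a nondeterministic Turing machine. Suppose that on input $x$ it uses at most $t_0$ steps and $r\ell$ work cells. One can construct a system of width at most $r+4$ that is solvable exactly when $x$ is accepted. Its size, its bound and the construction time are polynomial in $|x|$, $t_0$, $r$ and $2^\ell$.*

*Proof.* Let the machine idle once it accepts. Divide its work tape into $r$ segments of $\ell$ cells. Encode the content of a segment as an integer. Encode the machine state and head positions as another integer, the control word.

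There are $rt_0$ stages, which visit the segments cyclically. A *move* of a stage is a tuple $(u,v,u',v')$, giving the control word and the visited segment before and after the stage. If the work head lies in that segment, the tuple must describe a legal transition on input $x$. Otherwise we require $u'=u$ and $v'=v$.

In the first stage keep only moves with the initial control word. In the first $r$ stages keep only moves with the initial segment content. In the last stage keep only moves that end in an accepting state.

Introduce a variable for each move, ordered by stage, and one unused variable per stage so that no stage is empty. Write $\sum_{(s)}$ for the sum over the moves of stage $s$. Whenever the stages involved exist, impose
$$\sum_{(s)}a=1,\qquad \sum_{(s)}u'a=\sum_{(s+1)}ua,\qquad \sum_{(s)}v'a=\sum_{(s+r)}va .$$
A solution selects one move per stage, with consistent control words and tape contents. It therefore describes an accepting computation. Conversely, any $r$ consecutive stages execute at least one step, so an accepting computation gives a solution.

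Each stage lies in the intervals of at most $1+2+(r+1)$ equations. ∎

### C.2 Checking an equation with a wire

Take a line of $s$ qubits divided into regions, one for each index in the interval of an equation. Each region has at least two sites. Let $R(y)$ be the real rotation through the angle $\pi y/(2Q)$.

For an assignment $a$, put $y=w_ia_i$ on one chosen bond inside region $i$, and $y=0$ on all other bonds. On each bond place the projector
$$\big(1\otimes R(y)\big)\,\frac{1-{\rm SWAP}}2\,\big(1\otimes R(y)\big)^\dagger .$$
Add the projector orthogonal to $|0\rangle$ on the first qubit, and the projector orthogonal to $R(t)|0\rangle$ on the last. Dividing the sum by three gives a chain $G(a)$.

**Lemma 3.** *If $a$ satisfies the equation, then $G(a)$ annihilates a product state. Otherwise $\lambda(G(a))\ge1/(60sQ^2)$.*

*Proof.* Change the basis of each qubit by the rotation through the sum of the $y$'s to its left. Every bond projector becomes $(1-{\rm SWAP})/2$. The end projectors now favour $|0\rangle$ and $R(\mu)|0\rangle$, where $\mu=t-\sum_iw_ia_i$. If $\mu=0$, the state $|0\cdots0\rangle$ has zero energy.

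Otherwise $1\le|\mu|<Q$. Let $\xi$ be a unit vector and put $E=3\langle\xi|G(a)|\xi\rangle$. The product $S$ of swaps that moves the first qubit to the end satisfies
$$\|S\xi-\xi\|\le\sum_{\rm bonds}\|(1-{\rm SWAP})\xi\|\le2\sqrt{sE}.$$
It follows that $|1\rangle\langle1|$ on the last qubit has expectation at most $(\sqrt E+2\sqrt{sE})^2\le9sE$. The end projector on that qubit has expectation at most $E$.

The sum of these two projectors has lowest eigenvalue
$$1-\cos\frac{\pi\mu}{2Q}\ \ge\ \frac12\sin^2\frac{\pi\mu}{2Q}\ \ge\ \frac1{2Q^2}.$$
Hence $10sE\ge1/(2Q^2)$. ∎

### C.3 Combining the wires

**Lemma 4.** *There are absolute constants $\chi_0,\gamma$ such that the following holds for fixed $\chi\ge\chi_0$ and $\Gamma>\gamma$. Consider a system of width at most $k\ge1$ and bound $Q$ in $m\ge Q$ variables, where $m$ is a power of two. In time polynomial in $N=2mb^k$ one can construct a chain $H$ on $N$ sites of dimension $\chi$ such that:*

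1. *if the system is solvable, some qMERA of depth $k\log_2b$ has energy at most $N^{-\Gamma}$;*
2. *otherwise $\lambda(H)\ge N^{-\gamma}$.*

*Proof.* Colour the equations with $k$ colours so that equations of the same colour have disjoint intervals. Greedy colouring in order of left endpoints achieves this. We first work with exact arithmetic.

**Fixed assignment.** For an assignment $a$ we construct chains $H^{(p)}(a)$, $p=0,\dots,k$, of site dimension $d$. The $p$-th chain has $m$ consecutive regions of $2b^p$ sites each. Start with $H^{(0)}=0$.

Given $H^{(p-1)}(a)$, add one qubit to every site. On these qubits place the wires of all equations of colour $p$, each on the regions in its interval. Call their sum $G^{(p)}(a)$. Define $H^{(p)}(a)$ by applying Lemma 1 to
$$\tfrac12\big(H^{(p-1)}(a)+G^{(p)}(a)\big).$$

By induction and item 1 of Lemma 1, a term inside region $i$ depends on $a$ only through $a_i$. A term joining two regions does not depend on $a$.

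If $a$ violates an equation, Lemma 3 and item 4 of Lemma 1 give
$$\lambda\big(H^{(k)}(a)\big)\ge\frac{(c/2)^k}{60NQ^2}. \tag{3}$$

If $a$ is a solution, let $\omega_p$ be a product state annihilated by $G^{(p)}(a)$, and let $V_p$ be the isometry from the $p$-th use of Lemma 1. Define
$$\Psi_0=|0\cdots0\rangle,\qquad \Psi_p=V_p(\Psi_{p-1}\otimes\omega_p).$$
Item 3 of Lemma 1 shows that $\Psi_k$ has zero energy.

**Making the assignment part of the state.** Add one more qubit to each of the $N$ sites, read in the computational basis. On a bond inside region $i$, use the term of $H^{(k)}$ with $a_i$ equal to the bit on the left site. Add to it a unit penalty if the two bits differ. Keep the terms between regions unchanged, and divide everything by two. This defines a chain $H$ of site dimension $2d$.

The chain is block diagonal in the added bits. A bit string that is not constant on each region has energy at least $1/2$. Every other bit string specifies an assignment $a$, and its block is $H^{(k)}(a)/2$.

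If there is no solution, $\lambda(H)$ is therefore at least half the right-hand side of (3). Since $b^k\le N$ and $Q\le N$, this is at least $2N^{-\gamma}$ for an absolute constant $\gamma$. If $a$ is a solution, $\Psi_k$ together with the bits of $a$ has zero energy.

**The zero-energy state is a qMERA.** Put $\chi_0=d^{b/2}$ and pad $H$ to site dimension $\chi$.

Suppose that at some level of the qMERA every site holds one site of $\Psi_{p-1}$. In the next layer, let the $j$-th isometry append the $j$-th qubit of $\omega_p$ and apply $v_j$. It sends the left half of the resulting cell to its first output and the right half to its second. Each half has dimension $d^{b/2}\le\chi$.

The disentanglers of this layer act on exactly the pairs of half-cells required for the $W_j$. Use them to apply the $W_j$, and take the disentangler across the periodic boundary to be the identity.

In the next $\log_2b-1$ layers, split the sites held by each network site equally between its two children, with identity disentanglers. Every network site then holds one site of $\Psi_p$. All these maps are isometries on subspaces and extend to gates of the required size.

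Repeat this for $p=1,\dots,k$, and append the bits of $a$ in the last splitting layer. The resulting qMERA has depth $k\log_2b$.

**Rounding.** Use rational rotations of accuracy $\delta$ in the wires, and choose the gates as in Remark 1. Each term needs to be computed for at most two values of a bit, so the construction takes time polynomial in $N/\delta$.

Each stage adds an error $O(N\delta)$ to the upper and lower energy bounds. Later stages multiply earlier errors by factors of at most one. The total error is $O(kN\delta)$. Taking $\delta$ to be a small constant times $N^{-\Gamma-2}$ proves both claims. ∎

**Proof of Theorem 3.** For $L\in\mathsf{NSC}^2$, apply Lemma 2 with $r,\ell=O(\log|x|)$ and polynomial $t_0$. Add unused variables so that $m$ is a power of two and $m\ge Q$. Lemma 4 then gives the required chain, with $N=2mb^{r+4}$ polynomial in $|x|$. Completeness follows together with Theorem 2. ∎

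**Proof of Corollary 1.** A fixed nondeterministic machine decides 3SAT on $v$ variables in polynomial time and $O(v)$ space, by guessing an assignment and checking it. For any $r\le v$, apply Lemmas 2 and 4 with $\ell=O(v/r)$. The resulting instance has
$$\log N=O(v/r+r+\log v)$$
and depth $(r+4)\log_2b$. The implied constant does not depend on $r$.

For the first claim take $r=\lceil\sqrt v\rceil$. Then $\log N=O(\sqrt v)$, and time $O(N^{\kappa\log N})$ would solve 3SAT in time $2^{O(\kappa v)+o(v)}$.

For the second claim take $r=\lfloor T/\log_2b\rfloor-4$, which is $\Theta(T)$ for large $T$. The reduction followed by an algorithm of time $O(N^{\kappa T})$ would solve 3SAT in time $2^{O(\kappa v+v/T)+o(v)}$.

Both contradict ETH when $\kappa$ is small enough and, in the second case, $T$ is large enough. The reduction is deterministic and classical, so the same argument applies under the quantum ETH. ∎
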